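# PARETO OPTIMALITY FORCES SCALARIZATION IN NOISY FIRST-ORDER DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one objective, adding weak noise to gradient descent gives samples that concentrate on the global minimizers of any smooth function. Several methods seek a multi-objective counterpart whose samples spread over the whole Pareto set. We show that no such counterpart exists among non-degenerate noisy descent dynamics driven by local objective values and gradients, and we classify the dynamics that remain Pareto optimal. Exactly one of two cases occurs. In the first, the dynamics satisfies an explicit identity that ties it to one monotone scalarization, and on a generic problem its long-run law collapses to a single Pareto optimal point. If the dynamics uses gradients only, the scalarization is a weighted sum. In the second, there is an open set of problems on which all but an exponentially small fraction of the samples are dominated by a fixed margin. Every dynamics in the class whose mean step harms no objective falls in the second case. So do stochastic multigradient descent and stochastic tangential Pareto dynamics, for the noise models and step size regimes that we specify.

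**Key words.** Multi-Objective Optimization, Pareto Set, Sampling, Langevin Dynamics, Scalarization, Large Deviations

**MSC codes.** 90C29, 90C15, 60F10

## 1. Introduction.

A problem with competing objectives is solved by a set of trade-offs, the Pareto set. The classical way to obtain one trade-off is scalarization: the objectives are merged into one function, which is then minimized. Multigradient descent [5, 10] avoids this choice by following a direction that improves all objectives at once. For its stochastic version, SMGDA [16, 18], and for debiased variants [9], sharp tools now give rates of convergence to Pareto stationarity [3]. In a nonconvex problem, however, a stationary point may be dominated.

With a single objective, noise removes this difficulty. Langevin dynamics has a Gibbs law as its equilibrium, and at low temperature this law concentrates on the global minimizers [13]. Liu, Tong and Liu [17] added Langevin noise to the multigradient. Jones, Congedo and Le Maître [15] combined a debiased multigradient with noise orthogonal to it, in an algorithm called stochastic tangential Pareto dynamics (STPD). Their aim is one trajectory, governed by a scalar potential, whose samples concentrate on the whole Pareto set. Their main theorem concerns visits to each Pareto point, and does not determine how much time is spent there. They suggest preconditioners and state-dependent temperatures as refinements, and point to split Pareto sets as a difficulty.

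We ask whether any choice of direction, noise, preconditioner and temperature achieves this aim on nonconvex problems.

Our first contribution is a classification, Theorem 5.1. A first-order sampler is either a scalarization, in the sense of the identity (2.3), or it is exponentially unlikely to be near the Pareto set on an open set of problems. A scalarization generically selects one point. Hence no first-order sampler covers the Pareto set of every problem, or even of a dense set of problems. We assume no reversibility, symmetry, Gaussian noise or Markov property.

Our second contribution is to place existing methods in this classification. Multigradient Langevin dynamics, SMGDA and STPD all fall in the second case. Better debiasing does not help: a mean step that vanishes at every Pareto stationary point is enough to force that case.

Earlier results concern particular algorithms or different requirements. On finite spaces, suitable annealing rules converge to the Pareto set [19, 20]. Under hidden convexity, an outer loop over scalarization weights covers the front uniformly [14]. For one objective, Azizian et al. [1] describe the long-run law of stochastic gradient descent and show that it can miss the global minimum. The closest rigidity result known to us is that of Boudou et al. [2], who prove that only positively affine rules for aggregating gradients preserve monotonicity. Our hypothesis concerns only where the samples end up, and our conclusion constrains drift and noise jointly. The conclusion recalls Harsanyi's aggregation theorem [12], and as in the usual proofs of that theorem the weights come from a separation argument.

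Section 2 defines first-order samplers and Section 3 attaches a scalar potential to them. Section 4 computes the potential of a scalarization. Section 5 proves the classification, applies it, and discusses its scope. Section 6 concludes.

## 2. Background on First-Order Samplers.

The design space is the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. We return to $\mathbb R^d$ in Section 5.5. A *problem* is a map $G=(g_1,\dots,g_k)\in C^1(\mathcal X,\mathbb R^k)$ with $k\ge 2$. Its $k\times d$ Jacobian is $J_G$. Problems carry the $C^1$ topology, so every nonempty open set of problems contains smooth ones. A property is *generic* if it holds on a countable intersection of open dense sets.

Vectors are ordered componentwise and $\mathbf 1=(1,\dots,1)^\top$. A point $x$ is *Pareto optimal* if $G(x')\le G(x)$ implies $G(x')=G(x)$. The *multigradient* $v(J)$ is the point of least norm in the convex hull of the rows of $J$. It is continuous in $J$.

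We describe a dynamics through the exponential moments of its steps, as in [8, 11]. For a continuous function $H:\mathbb R^k\times\mathbb R^{k\times d}\times\mathbb R^d\to\mathbb R$, write $H_G(x,p)=H(G(x),J_G(x),p)$.

**DEFINITION 2.1 (First-Order Sampler).** *A first-order sampler with Hamiltonian $H$ assigns to each problem $G$ and each temperature $\beta\in(0,1)$ a process $(X_n)$ in $\mathcal X$, adapted to a filtration $(\mathcal F_n)$, and a number $\tau\ge\beta$. As $\beta\to0$ we require that $\tau\to0$ and that, for every $f\in C^1(\mathcal X)$,*

$$\frac\beta\tau\log\mathbb E\Big[e^{(f(X_{n+1})-f(X_n))/\beta}\,\Big|\,\mathcal F_n\Big]=H_G\big(X_n,\nabla f(X_n)\big)+o(1), \tag{2.1}$$

*where the error has a deterministic bound that is independent of $n$.*

Constant $f$ shows that $H(y,J,0)=0$.

The typical case is $X_{n+1}=X_n+\beta\xi_{n+1}$ with $\tau=\beta$. Suppose that the conditional law of $\xi_{n+1}$ has uniformly bounded exponential moments of each order. Suppose also that it approaches, weakly and uniformly, a law $\nu(G(X_n),J_G(X_n))$, where $\nu$ is weakly continuous with locally bounded exponential moments. The quotient $(f(x+\beta\xi)-f(x))/\beta$ is $O(|\xi|)$ and tends to $\nabla f(x)\cdot\xi$ uniformly for bounded $\xi$. By uniform integrability, (2.1) then holds with

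$$H(y,J,p)=\log\int e^{p\cdot\xi}\,\nu(y,J)(d\xi). \tag{2.2}$$

A Langevin step with drift $-b(y,J)$ and covariance $2a(y,J)$ gives $H=p\cdot ap-b\cdot p$. One step of $(X_n)$ may stand for many iterations of an algorithm, which is how short memory such as exponential smoothing is included.

Two assumptions are in force throughout.

**ASSUMPTION 2.2.** *For all $(y,J)$, the function $H(y,J,\cdot)$ is strictly convex and tends to $+\infty$ at infinity.*

For (2.2), this holds when $\nu$ charges every open half-space bounded by a hyperplane through the origin. The sampler can then move to either side in every direction.

**ASSUMPTION 2.3.** *For every $y$ we have $H(y,0,\cdot)\ge0$, and there are $r,t>0$ such that $H(y,\mathbf 1q^\top,tq)<0$ whenever $|q|=r$.*

For (2.2), this says two things. The mean step is zero when all gradients are zero. It is a descent direction when all gradients equal one vector of length $r$. Nothing is assumed about how conflicts are resolved.

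A *long-run law* $\pi_\beta$ is any weak limit point of $\frac1N\sum_{n<N}\operatorname{Law}(X_n)$ as $N\to\infty$. All results hold for every choice of these limit points.

**DEFINITION 2.4 (Scalarization).** *A sampler is a scalarization if there is $U\in C^1(\mathbb R^k)$, with $\nabla U\ge0$ and $\nabla U\neq0$ everywhere, such that*

$$H\big(y,J,J^\top\nabla U(y)\big)=0\qquad\text{for all }(y,J). \tag{2.3}$$

Langevin dynamics for $U\circ G$ is an example. For Langevin steps with $a=I$, (2.3) says that $b$ is $\nabla(U\circ G)$ plus a vector orthogonal to it. This is the orthogonal decomposition of [11, Ch. 4].

## 3. The Scalar Potential of a Sampler.

In [15] a potential is defined as a line integral of the multigradient. That integral depends on the path in general. For $g_{1,2}=x_1x_2\pm x_1$, the multigradient on $\{|x_2|<1\}$ is $(0,x_1)$, which has nonzero curl. We therefore define the potential from the long-run law.

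Since $\mathcal X$ is compact, every sequence $\beta\to0$ has a subsequence along which $\pi_\beta$ satisfies a large deviation principle [4, Lemma 4.1.23]. Its rate function $\Phi:\mathcal X\to[0,\infty]$ is lower semicontinuous and has minimum $0$. By Varadhan's lemma [4, §4.3], for continuous $f$, open $A$ and closed $C$,

$$\liminf\beta\log\int_Ae^{f/\beta}d\pi_\beta\ge\sup_A(f-\Phi),\qquad \limsup\beta\log\int_Ce^{f/\beta}d\pi_\beta\le\max_C(f-\Phi). \tag{3.1}$$

We call any such $\Phi$ a *potential* of $G$. If all potentials are at least $2c>0$ on a closed set, then that set has mass at most $e^{-c/\beta}$ for small $\beta$.

Following [7], define

$$E(y,J)=\{p:H(y,J,p)\le0\},\qquad \sigma(y,J,q)=\max_{p\in E(y,J)}p\cdot q .$$

The sets $E(y,J)$ are compact and convex, and they contain $0$. They have closed graph. They are also locally bounded, because positivity of $H$ on a large sphere persists for nearby $(y,J)$. Thus $\sigma$ is nonnegative, locally bounded, upper semicontinuous, and sublinear in $q$.

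Put $\sigma_G(x,q)=\sigma(G(x),J_G(x),q)$. For a piecewise $C^1$ curve $\Gamma$ and a compact set $B$, let

$$\operatorname{cost}(\Gamma)=\int\sigma_G(\Gamma,\dot\Gamma)\,dt,\qquad L_B=\max\{|p|:x\in B,\ H_G(x,p)\le0\}.$$

Both are upper semicontinuous in $G$. The two assumptions give $E(y,0)=\{0\}$, so motion costs nothing where $J_G=0$.

**LEMMA 3.1 (Transport).** *Every potential is Lipschitz, and $\Phi(x')\le\Phi(x)+\operatorname{cost}(\Gamma)$ for every curve $\Gamma$ from $x$ to $x'$.*

A *wall* $(O,f,c_0,c_1)$ consists of an open set $O$, numbers $c_0<c_1$, and a function $f$ that is $C^1$ near $\overline O$, such that

$$f<c_1\text{ on }O,\qquad f=c_1\text{ on }\partial O,\qquad H_G(x,\nabla f)<0\text{ on }D:=\overline O\cap\{f\ge c_0\}.$$

A wall for $G$ is also a wall for all nearby problems.

**LEMMA 3.2 (Confinement).** *For every potential, every wall and every $x\in D$,*
$$\Phi(x)-f(x)\ge\min_{D\cap\{f=c_0\}}(\Phi-f).$$

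These are versions of standard quasipotential estimates [11]. Appendix A derives them from (2.1). We also need curves along which a function can be climbed at nearly its own cost.

**LEMMA 3.3 (Climbing).** *Let $g$ be $C^1$ near a compact set $D$, with $\nabla g\ne0$ and $H_G(x,\nabla g)\le0$ on $D$.*

*(a) If $0<\theta<1$, then $H_G(x,\theta\nabla g)<0$ on $D$.*

*(b) If $H_G(x,\nabla g)=0$ on $D$ and $\theta>1$, there is a smooth vector field $q$ with $\sigma_G(x,q(x))<\theta\nabla g(x)\cdot q(x)$ on $D$. Along its flow in $D$, the function $g$ grows at a rate bounded away from zero, and the cost is at most $\theta$ times the growth.*

*Proof.* Part (a) follows from strict convexity and $H_G(x,0)=0$. In (b), the same facts show that $\theta\nabla g(x)\notin E(G(x),J_G(x))$. A separating vector satisfies the required inequality at $x$, and by upper semicontinuity also near $x$. Since $\sigma$ is convex in $q$, a partition of unity combines these vectors into a field. ∎

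## 4. Scalarizations Select a Single Pareto Point.

We first show that (2.3) determines the long-run law at the exponential scale, even when the dynamics is not reversible.

**THEOREM 4.1.** *Let the sampler be a scalarization.*

*(a) If $g=U\circ G$ has finitely many critical points, then $g-\min g$ is the only potential of $G$. For each $\eta>0$, all potentials of all problems close enough to $G$ are uniformly within $\eta$ of it.*

*(b) For generic $G$, the only potential is $U\circ G-\min U\circ G$. It has a single zero $x^\circ$, this point is Pareto optimal, and $\pi_\beta\to\delta_{x^\circ}$.*

*Proof.* Call a continuous function $w$ *admissible* for $G$ if $\min w=0$ and $w$ satisfies the inequalities of Lemmas 3.1 and 3.2. Every potential is admissible.

(a) Let $w$ be admissible and set $R=w-g$. We show that $R$ is constant. By (2.3), $H_G(x,\nabla g)=0$ everywhere.

Let $c<c'$ be consecutive critical values of $g$, and let $O$ be a component of $\{g<c'\}$. For $c<c_0<c_1<c'$ put $D=O\cap\{c_0\le g\le c_1\}$ and $S=O\cap\{g=c_0\}$. We claim that

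$$\min_SR\le R(x)\le\max_SR\qquad(x\in D). \tag{4.1}$$

For the lower bound, use the wall $(O\cap\{g<c_1\},\theta g,\theta c_0,\theta c_1)$ and let $\theta\uparrow1$. For the upper bound, follow the field of Lemma 3.3(b) backward from $x$ to a point $x'\in S$. Then $w(x)\le w(x')+\theta(g(x)-c_0)$, and we let $\theta\downarrow1$.

For $c\le s<c'$, the set $K_s=O\cap\{g\le s\}$ is compact. It contains the minimizers of $g$ on $O$, since these are critical points. For $s>c$ it is connected, because the backward flow pushes any path in $O$ into $K_s$. Hence $K_c=\bigcap_{s>c}K_s$ is connected too.

Suppose $R$ takes finitely many values on $\{g\le c\}$. Then it is constant on $K_c$. Letting $c_0\downarrow c$ in (4.1) shows that it is constant on $O$. There are finitely many components $O$, as each contains a critical point. Every point of $\{g\le c'\}$ is critical or lies in the closure of one of them. So $R$ takes finitely many values on $\{g\le c'\}$.

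Induction from $c=\min g$ shows that $R$ takes finitely many values on $\mathcal X$. It is therefore constant, and $w=g-\min g$.

Now let $G_j\to G$ and let $w_j$ be admissible for $G_j$. The $w_j$ are uniformly Lipschitz by the transport inequality. Any uniform limit point is admissible for $G$, since costs are upper semicontinuous and walls persist. By the Arzelà–Ascoli theorem, $w_j\to g-\min g$.

(b) The map $t\mapsto U(y+t\mathbf 1)$ has positive derivative. By the implicit function theorem, every function $C^1$-close to $U\circ G$ equals $U\circ(G+t\mathbf 1)$ for a $C^1$-small function $t$. So the problems for which $U\circ G$ is a Morse function with a unique minimizer are dense.

Fix an integer $m\ge1$. By (a), each such problem has a neighborhood in which every $G'$ has all its potentials within $1/m$ of $U\circ G'-\min U\circ G'$. After shrinking the neighborhood, $\operatorname{argmin}U\circ G'$ also has diameter below $1/m$. The union of these neighborhoods is open and dense, and we intersect over $m$.

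Finally, $G(x)\le G(x^\circ)$ implies $U(G(x))\le U(G(x^\circ))$, hence $x=x^\circ$. ∎

## 5. Every Other Sampler Can Be Trapped.

We now state the main result.

**THEOREM 5.1.** *For a first-order sampler satisfying Assumptions 2.2 and 2.3, exactly one of the following holds.*

*(I) The sampler is a scalarization. The function $U$ is unique up to a constant, and it is a weighted sum $U(y)=\lambda\cdot y$ if $H$ does not depend on $y$.*

*(II) There are a nonempty open set of problems, a point $x^*$ and $c>0$ such that, for each $G$ in that set and all small $\beta$,*

$$\pi_\beta\big\{x:\ g_i(x)\ge g_i(x^*)+c\ \text{ for all }i\big\}\ \ge\ 1-e^{-c/\beta}. \tag{5.1}$$

In particular, if the long-run laws concentrate on the Pareto set for a dense set of problems, then the sampler is a scalarization.

**COROLLARY 5.2.** *For every such sampler there are $c>0$ and a nonempty open set of problems, each of which has a Pareto optimal point with a neighborhood of mass at most $e^{-c/\beta}$ for all small $\beta$.*

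*Proof.* In case (II), use the complement of the set in (5.1).

In case (I), choose $G$ such that $g_1$ and $g_2$ have no common minimizer, which is an open condition, and such that $U\circ G$ is Morse with a unique minimizer $x^\circ$. Say $x^\circ$ does not minimize $g_1$. Let $V$ be a compact neighborhood of $\operatorname{argmin}g_1$ that misses $x^\circ$. For nearby problems, $V$ is still a neighborhood of the minimizers of the first objective, and one of these is Pareto optimal. By Theorem 4.1(a), all their potentials are bounded away from zero on $V$. ∎

The proof of Theorem 5.1 has three parts. We first show that (II) holds if some dominated well is harder to leave than a better one. We then show that, if this never happens, a separation argument produces weights. Finally we integrate the weights to obtain $U$.

### 5.1. Traps.

We work in $\mathbb R^d$. Fix a smooth, radial, radially nonincreasing function $\psi\ge0$, supported in the open unit ball, with $\psi(0)=1$.

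**DEFINITION 5.3 (Trap).** *A trap for $H$ consists of a map $G\in C^1(\mathbb R^d,\mathbb R^k)$ that is constant outside a compact set, a closed ball $B$ with center $x^*$ and radius $\rho$, a bounded wall $(O,f,0,h)$, and a curve $\Gamma$ from $x^*$ to $\partial O$, such that*

$$\inf_{x\notin B}\min_i\big(g_i(x)-g_i(x^*)\big)>0,\qquad \operatorname{cost}(\Gamma)+\rho L_B<h. \tag{5.2}$$

*The trap is small if that compact set, $B$, $\overline O$ and $\Gamma$ all lie in one open unit cube.*

**LEMMA 5.4.** *If $H$ has a small trap, then (II) holds.*

*Proof.* View $G$ as a problem on $\mathcal X$, and let $z$ be the endpoint of $\Gamma$. Since $\Phi\ge0$, Lemma 3.2 gives $\Phi(z)\ge h$. From $x\in B$, travel straight to $x^*$ and then along $\Gamma$. Lemma 3.1 gives
$$\Phi(x)\ge h-\operatorname{cost}(\Gamma)-\rho L_B>0 .$$
The wall and both inequalities in (5.2) persist near $G$, with uniform margins. This gives (5.1). ∎

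We build traps from two pieces.

A *bowl* consists of $C^1$ maps $G_1$ and $f$ on a closed ball centered at $0$, and a point $x_1$ of that ball, with two properties:

- $H_{G_1}(x,\nabla f)<0$ and $x\cdot\nabla f>0$ wherever $f\ge0$;
- the *height* $h=f(x_1)$ is positive and is less than the minimum of $f$ on the boundary sphere.

Its *exit value* is $G_1(x_1)$.

A *$\delta$-ladder* from $y_0$ to $y_1$ is a $C^1$ map $G_2\ge y_0-\delta\mathbf 1$ that equals $y_0$ on $\{|x|\le\delta\}$ and $y_1$ outside some ball, together with a curve from $0$ to the outside of that ball. Its cost is the cost of the curve.

**LEMMA 5.5 (Gluing).** *Let a bowl with $G_1\ge y_0$ have exit value $y_1$ and height $h$. Suppose that for some $h'<h$ and all small $\delta$ there is a $\delta$-ladder from $y_0$ to $y_1$ of cost at most $h'$. Then $H$ has a trap. The trap is small if the bowl and the ladders lie in balls of radius $1/10$.*

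*Proof.* Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\kappa>0$, replace $G_1$ by
$$y_1+\zeta\big((f-h)/\kappa\big)\,(G_1-y_1).$$
This map is at least $y_0$ and equals $y_1$ near the boundary sphere. It equals $G_1$ near the closure of $O=\{f<h\}$. So $(O,f,0,h)$ is a wall, and $x_1\in\partial O$.

On the outward ray from $x_1$, the function $f$ reaches $h+2\kappa$ within distance $O(\kappa)$. On that segment $G_1-y_1=O(\kappa)$, so the new Jacobian is bounded independently of $\kappa$. Further along the ray it vanishes. Hence $x_1$ can be reached from outside the ball at cost $O(\kappa)$.

Next replace $G_2$ by $G_2-3\delta\,\psi(x/\delta)\mathbf 1$, and let $B=\{|x|\le\delta\}$. The value at the center is $y_0-3\delta\mathbf 1$, and $L_B$ is bounded independently of $\delta$. Replace the part of the ladder's curve before its last visit to $B$ by a radius of $B$. The cost is now at most $h'+\delta L_B$.

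Translate the two pieces into disjoint balls and set $G=y_1$ elsewhere. Outside $B$ we have $G\ge y_0-\delta\mathbf 1$, which gives the first inequality in (5.2). Since $d\ge2$, the two curves can be joined at no cost through the region where $G$ is constant. The resulting curve satisfies
$$\operatorname{cost}(\Gamma)+\delta L_B\le h'+2\delta L_B+O(\kappa),$$
and this is less than $h$ for small $\delta$ and $\kappa$. ∎

### 5.2. Finding the Weights.

In this subsection $H$ does not depend on $y$, and we omit $y$. The least cost of changing the objectives by $s\in\mathbb R^k$, when the Jacobians may be chosen freely, is

$$\ell(s)=\inf\Big\{\sum_j\sigma(J_j,q_j):\ \sum_jJ_jq_j=s\Big\},$$

where the sums are finite. The function $\ell$ is finite, nonnegative and sublinear. The next lemma realizes this cost in an actual problem.

**LEMMA 5.6.** *For $s\ge0$ and $\delta,\eta>0$, there is a $\delta$-ladder from $0$ to $s$ of cost at most $\ell(s)+\eta$.*

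*Proof.* Choose pairs $(J_j,q_j)$ with $q_j\neq0$ that attain $\ell(s)$ to within $\eta/2$. Replace this list by $N$ consecutive copies of the list $(J_j,q_j/N)$. The total cost is unchanged. For large $N$, all partial sums of the increments lie within $\delta/2$ of the segment $[0,s]$.

We realize the increments on consecutive annuli, starting at radius $\delta$. Suppose the value $y$ has been reached at radius $r$ and the next pair is $(J,q)$. For small $\eta'>0$, take a smooth function $\chi$ with
$$0\le\chi'\le1,\qquad \chi=0\text{ on }(-\infty,0],\qquad \chi'=1\text{ on }[\eta',1],\qquad \chi=1\text{ on }[1+\eta',\infty).$$
Let $t=(|x|-r)/|q|$, and let $x^\perp$ be the component of $x$ orthogonal to $q$. On the annulus $0\le t\le1+\eta'$, define
$$G_2(x)=y+\chi(t)\,Jq+\chi'(t)\,\psi(x^\perp/\kappa)\,Jx^\perp .$$
For small $\kappa$ the last term has norm below $\delta/2$, so $G_2\ge-\delta\mathbf 1$.

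On the ray $\mathbb R_+q$,
$$J_{G_2}=\chi'(t)\,J\frac{qq^\top}{|q|^2}+\chi'(t)\,J\Big(I-\frac{qq^\top}{|q|^2}\Big)=\chi'(t)\,J .$$
Crossing the annulus along this ray therefore costs $\int_0^{1+\eta'}\sigma(\chi'(t)J,q)\,dt\le\sigma(J,q)+O(\eta')$. The Jacobian vanishes on the spheres between annuli, so consecutive rays are joined at no cost. Take each $\eta'$ small enough that the errors sum to at most $\eta/2$. ∎

**PROPOSITION 5.7.** *Suppose that $H$ does not depend on $y$ and has no trap. Then there is $\lambda\ge0$, $\lambda\neq0$, such that $H(J,J^\top\lambda)=0$ for all $J$.*

*Proof.* By Lemmas 5.5 and 5.6, every bowl with $G_1\ge0$ satisfies

$$h\le\ell\big(G_1(x_1)\big). \tag{5.3}$$

*Step 1: separation.* Take $r$ and $t$ from Assumption 2.3. On a ball of radius slightly larger than $r$, the maps $G_1=\frac12|x|^2\mathbf 1$ and $f=\frac t2(|x|^2-r^2)$ form a bowl, for any interior $x_1$ with $|x_1|>r$. So (5.3) gives $\Lambda:=\ell(\mathbf 1)>0$.

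By the Hahn–Banach theorem, there is $\lambda\in\mathbb R^k$ with $\lambda\cdot\mathbf 1=\Lambda$ and $\lambda\cdot s\le\ell(s)$ for all $s$. In particular $(J^\top\lambda)\cdot q\le\sigma(J,q)$ for all $J$ and $q$. Since $E(J)$ is closed and convex,

$$H(J,J^\top\lambda)\le0\qquad\text{for all }J. \tag{5.4}$$

*Step 2: a comparison.* Let $G_1\ge0$ and $g$ be $C^1$ on a closed ball centered at $0$, with $H(J_{G_1},\nabla g)\le0$ everywhere and $x\cdot\nabla g>0$ for $x\ne0$. Let $x_1\ne0$ be a point where $G_1$ is a multiple of $\mathbf 1$ and where $g$ is below its minimum on the boundary.

By Lemma 3.3(a), $f=\theta(g-g(0))-\eta$ defines a bowl for $0<\theta<1$ and small $\eta>0$. Moreover $\ell(G_1(x_1))=\lambda\cdot G_1(x_1)$. Letting $\eta\downarrow0$ and $\theta\uparrow1$ in (5.3) gives

$$g(x_1)-g(0)\le\lambda\cdot G_1(x_1). \tag{5.5}$$

*Step 3: equality in (5.4).* Suppose $H(J,J^\top\lambda)<0$ for some $J$. Then $x_1=J^\top\lambda/\Lambda$ is nonzero. On the ball of radius $2|x_1|$, put
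$$G_1(x)=\tfrac12|x|^2\mathbf 1+\psi\big((x-x_1)/\kappa\big)\,(J-\mathbf 1x_1^\top)(x-x_1).$$
For small $\kappa$ we have $G_1\ge0$. Also $G_1(x_1)$ is a multiple of $\mathbf 1$, and $J_{G_1}(x_1)=J$. Since $\lambda^\top(J-\mathbf 1x_1^\top)=0$, the function $g_0=\lambda\cdot G_1$ equals $\frac\Lambda2|x|^2$.

By (5.4), $H(J_{G_1},\nabla g_0)\le0$ everywhere, and the inequality is strict near $x_1$. Add to $g_0$ a $C^1$-small bump that is supported near $x_1$ and positive at $x_1$. The resulting function $g$ meets the conditions of Step 2 and violates (5.5).

*Step 4: signs.* Suppose $\lambda_i<0$. On the ball of radius $2$, take $G_1=\frac12|x|^2\mathbf 1+\psi(x)e_i$ and $g=\lambda\cdot G_1$, with $|x_1|=1$. Then $x\cdot\nabla g\ge\Lambda|x|^2$, so Step 2 applies. It gives $\lambda_i=g(0)\ge0$, a contradiction. ∎

### 5.3. Proof of the Classification.

*Proof of Theorem 5.1.* The two cases exclude each other by Theorem 4.1(b), since a generic set is dense. By Lemma 5.4, it remains to prove (I) when $H$ has no small trap.

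*Step 1: weights at each value.* Fix $\bar y$. The frozen Hamiltonian $H(\bar y,\cdot,\cdot)$ satisfies Assumptions 2.2 and 2.3. Suppose it has a trap $G$. By continuity of $H$ and upper semicontinuity of $E$, the same data form a trap for $(y,J,p)\mapsto H(\bar y+\epsilon y,J,p)$ when $\epsilon$ is small.

Now pass to $\bar y+\epsilon G(x/\epsilon)$ and $\epsilon f(x/\epsilon)$, and shrink all sets by the factor $\epsilon$. Gradients are unchanged, while $h$, $\rho$ and all costs are multiplied by $\epsilon$. For small $\epsilon$ this is a small trap for $H$, which we have excluded.

Proposition 5.7 therefore gives, for each $y$, a nonzero vector $\lambda(y)\ge0$ with

$$H\big(y,J,J^\top\lambda(y)\big)=0\qquad\text{for all }J. \tag{5.6}$$

*Step 2: uniqueness and continuity.* Let $s\in\mathbb R^k$ have positive entries and let $e\in\mathbb R^d$ be a unit vector. The strictly convex function $t\mapsto H(y,se^\top,te)$ vanishes at $0$ and at $\lambda(y)\cdot s>0$. The latter is its only positive zero, and the function changes sign there. This zero is thus determined by $H$ and is continuous in $y$. Such vectors $s$ span $\mathbb R^k$, so $\lambda$ is unique and continuous. It is constant if $H$ does not depend on $y$.

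*Step 3: integrability.* Let $Y:[0,1]\to\mathbb R^k$ be a $C^1$ curve whose velocity has positive entries. Extend it affinely beyond $1$, and put $I_Y(u)=\int_0^u\lambda(Y)\cdot\dot Y$. This function has positive derivative. For a $C^1$ function $\varphi\ge0$ on $\mathbb R^d$, the maps $G=Y\circ\varphi$ and $g=I_Y\circ\varphi$ satisfy $\nabla g=J_G^\top\lambda(G)$. Hence $H_G(x,\nabla g)=0$ by (5.6). We use this twice.

First take $\varphi=400|x|^2$ on the ball of radius $1/10$, with $|x_1|=1/20$ and $f=\theta g-\eta$. By Lemma 3.3(a), this gives bowls with $G\ge Y(0)$, exit value $Y(1)$, and height arbitrarily close to $I_Y(1)$.

Next take $\varphi$ radial, equal to $0$ for $|x|\le1/40$ and to $1$ for $|x|\ge1/20$, with positive radial derivative in between. Cross two thin layers at the edges of this annulus radially, and cross the rest along the field of Lemma 3.3(b). For every $\delta\le1/40$, this gives $\delta$-ladders from $Y(0)$ to $Y(1)$ whose cost exceeds $I_Y(1)$ by arbitrarily little.

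Let $Y$ and $Y'$ be two such curves with the same endpoints. If $I_{Y'}(1)<I_Y(1)$, then Lemma 5.5 produces a small trap. By symmetry, $I_Y(1)=I_{Y'}(1)$.

Apply this to the two nondecreasing paths around a rectangle whose sides are parallel to coordinate axes. To do so, parametrize both paths smoothly, add $\epsilon t\mathbf 1$ to both, and let $\epsilon\to0$. We find that $\lambda\cdot dy$ integrates to zero around every such rectangle. Its integral $U(y)$ from $0$ to $y$, moving one coordinate at a time, is then independent of the order of the coordinates. Moving coordinate $i$ last shows that $\partial_iU=\lambda_i$. So $U\in C^1$, and (5.6) is (2.3). ∎

### 5.4. Multigradient Methods.

Theorem 5.1 reduces a question about all nonconvex problems to the identity (2.3), which is easy to test. When $H$ is differentiable in $p$, let $b(y,J)=-\nabla_pH(y,J,0)$. For (2.2), the mean step is $-b$.

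**COROLLARY 5.8.** *The sampler is in case (II) if either of the following holds:*

*(a) $b(y,J)=0$ whenever $v(J)=0$;*

*(b) $Jb(y,J)\ge0$ for all $(y,J)$, that is, the mean step increases no objective to first order.*

*Proof.* Suppose (I) holds, fix $y$, and let $\lambda=\nabla U(y)$. Choose $s$ with entries of both signs and $\lambda\cdot s\ne0$. Put $J=se^\top$ for a unit vector $e$. Either hypothesis forces $b\cdot e=0$. The strictly convex function $t\mapsto H(y,J,te)$ then vanishes only at $t=0$. But by (2.3) it also vanishes at $t=\lambda\cdot s$. ∎

This covers Langevin steps with $b=A\,v(J)$ and covariance $2a$, for all continuous positive definite matrices $A(y,J)$ and $a(y,J)$. Thus no such preconditioner or temperature repairs multigradient Langevin dynamics.

The two algorithms studied in [15] have biased mean steps and need a separate argument. Let the oracle return $J_G(x)+N_n$, with independent and identically distributed matrices $N_n$.

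**PROPOSITION 5.9.** *The following are first-order samplers that satisfy Assumptions 2.2 and 2.3, and both are in case (II).*

*(a) SMGDA with constant step $\beta$, when the entries of $N_n$ are independent centered Gaussians with a common positive variance. This includes every fixed batch size.*

*(b) STPD with a fixed smoothing parameter $\gamma\in(0,1)$, temperature $\beta$ and step $\varepsilon=o(\beta)$, observed every $\lceil\beta/\varepsilon\rceil$ iterations, when $d>k$ and $N_n$ is bounded and symmetric with a density.*

The proof is in Appendix B. Part (b) is compatible with the statement in [15] that each Pareto point is eventually approached. It shows that such visits can take up an exponentially small fraction of the time.

### 5.5. Discussion.

The failure in case (II) does not depend on the torus. Suppose a sampler on $\mathbb R^d$ satisfies (2.1) for all $f$ that are constant outside a compact set, and take long-run laws on the one-point compactification. The proofs in Appendix A are local. They show that a potential is either infinite on all of $\mathbb R^d$, or is locally Lipschitz and satisfies both inequalities. A trap becomes coercive if we add to each objective a nonnegative coercive function that vanishes on a large ball. So a sampler that is not a scalarization also satisfies (5.1) on a coercive problem.

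Some limit on memory is necessary. Definition 2.1 allows blocks of $\tau/\beta=o(1/\beta)$ steps of size $\beta$. A method that remembers $N$ such steps, with $N\beta\to\infty$, has time to inspect a grid of vanishing mesh and then wait at any grid point it chooses. It can solve the problem by exhaustive search. Archives, and weights that are redrawn only rarely, likewise lie outside our class.

The theorem concerns the low-temperature limit of long-run laws on nonconvex problems. It does not prevent a sampler in case (II) from covering the Pareto set of a convex problem. We have not treated second derivatives, interacting ensembles, or noise that remains degenerate after averaging.

## 6. Conclusion.

We have classified the noisy first-order dynamics whose samples are Pareto optimal at low temperature. They are exactly the solutions of (2.3). On a generic problem each of them has the scalar potential $U\circ G$, up to a constant, and selects one trade-off. Every other dynamics in the class concentrates on dominated points for an open set of problems. A method that samples whole nonconvex Pareto sets must therefore use something more, such as long memory or several interacting points. Whether interacting ensembles obey a similar classification remains open.

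## REFERENCES

[1] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, *What is the long-run distribution of stochastic gradient descent? A large deviations analysis*, 2024, arXiv:2406.09241.

[2] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet, *Dangerous liaisons of convex learning and non-affine aggregation*, 2026, arXiv:2606.28123.

[3] L. Chen, *Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI*, 2026, arXiv:2607.18174.

[4] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[5] J.-A. Désidéri, *Multiple-gradient descent algorithm (MGDA) for multiobjective optimization*, C. R. Math., 350 (2012), pp. 313–318.

[6] L. C. Evans, *Partial Differential Equations*, 2nd ed., AMS, 2010.

[7] A. Fathi and A. Siconolfi, *PDE aspects of Aubry–Mather theory for quasiconvex Hamiltonians*, Calc. Var. Partial Differential Equations, 22 (2005), pp. 185–228.

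[8] J. Feng and T. G. Kurtz, *Large Deviations for Stochastic Processes*, AMS, 2006.

[9] H. Fernando, H. Shen, M. Liu, S. Chaudhury, K. Murugesan, and T. Chen, *Mitigating gradient bias in multi-objective learning: A provably convergent stochastic approach*, 2022, arXiv:2210.12624.

[10] J. Fliege and B. F. Svaiter, *Steepest descent methods for multicriteria optimization*, Math. Methods Oper. Res., 51 (2000), pp. 479–494.

[11] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[12] J. C. Harsanyi, *Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility*, J. Political Economy, 63 (1955), pp. 309–321.

[13] C.-R. Hwang, *Laplace's method revisited: Weak convergence of probability measures*, Ann. Probab., 8 (1980), pp. 1177–1182.

[14] L. Jiang, C. Huang, and L. Chen, *SURF: Steering the scalarization weight to uniformly traverse the Pareto front*, 2026, arXiv:2605.20619.

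[15] Z. Jones, P. M. Congedo, and O. Le Maître, *Stochastic tangential Pareto dynamics provably samples the whole Pareto set*, 2025, preprint hal-04954830.

[16] S. Liu and L. N. Vicente, *The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning*, 2019, arXiv:1907.04472.

[17] X. Liu, X. Tong, and Q. Liu, *Profiling Pareto front with multi-objective Stein variational gradient descent*, in Advances in Neural Information Processing Systems, vol. 34, 2021.

[18] Q. Mercier, F. Poirion, and J.-A. Désidéri, *A stochastic multiple gradient descent algorithm*, European J. Oper. Res., 271 (2018), pp. 808–817.

[19] P. Serafini, *Simulated annealing for multi objective optimization problems*, in Multiple Criteria Decision Making, Springer, 1994, pp. 283–292.

[20] M. Villalobos-Arias, C. A. Coello Coello, and O. Hernández-Lerma, *Asymptotic convergence of a simulated annealing algorithm for multiobjective optimization problems*, Math. Methods Oper. Res., 64 (2006), pp. 353–362.

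## Appendix A. Proofs of Transport and Confinement.

Both proofs use the following fact. Let $u$ be bounded, and let $\phi$ be bounded and upper semicontinuous. Summing over $n$ and applying the portmanteau theorem gives

$$\mathbb E[u(X_{n+1})\mid\mathcal F_n]-u(X_n)\le\phi(X_n)\ \text{ for all }n\quad\Longrightarrow\quad\int\phi\,d\pi_\beta\ge0. \tag{A.1}$$

*Proof of Lemma 3.1 (Transport).*

*Step 1.* Let $f$ be $C^1$ near $x_0$, and let $\Phi-f$ have a finite local minimum at $x_0$. We claim that $H_G(x_0,\nabla f(x_0))\le0$.

Since $\Phi\ge0$, we can extend and lower $f$, keeping its value and gradient at $x_0$, so that $x_0$ is the unique global maximizer of $f-\Phi$. If the claim fails, then $H_G(x,\nabla f)\ge2c>0$ on an open ball $A$ around $x_0$. By (2.1) and $\tau\ge\beta$, the hypothesis of (A.1) holds for small $\beta$ with
$$u=-e^{f/\beta},\qquad \phi=e^{f/\beta}\,(1_{A^c}-c\,1_A).$$
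Then (3.1) gives $(f-\Phi)(x_0)\le\max_{A^c}(f-\Phi)$, a contradiction.

*Step 2.* Let $L>L_{\mathcal X}$, $\Phi(x)<\infty$ and $|x-x'|\le1/8$. Take a $C^1$ function $\varphi$ on $[0,1/4)$ with $\varphi(t)=Lt$ on $[0,1/8]$, $\varphi'\ge L$, and $\varphi(t)\to\infty$ as $t\to1/4$. The function $z\mapsto\Phi(z)+\varphi(|z-x'|)$ attains a finite minimum.

At a minimizer $z\ne x'$, Step 1 would give a vector $p$ with $|p|\ge L$ and $H_G(z,p)\le0$, which is impossible. So the minimizer is $x'$, and $\Phi(x')\le\Phi(x)+L|x-x'|$. Hence $\Phi$ is finite and Lipschitz.

*Step 3.* At each point where $\Phi$ is differentiable, it is touched from below by a $C^1$ function [6, §10.1.2]. By Step 1 and Rademacher's theorem, $\nabla\Phi(x)\cdot q\le\sigma_G(x,q)$ for almost every $x$ and all $q$. The mollification $\Phi_\eta$ at scale $\eta$ therefore satisfies
$$\nabla\Phi_\eta(x)\cdot q\le\sup_{|z-x|\le\eta}\sigma_G(z,q).$$
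Integrate along $\Gamma$ and let $\eta\to0$, using upper semicontinuity and dominated convergence. ∎

*Proof of Lemma 3.2 (Confinement).* We first bound large jumps. For all $\delta,K>0$ and small $\beta$,

$$\mathbb P\big(|X_{n+1}-X_n|>\delta\mid\mathcal F_n\big)\le e^{-K/\beta}. \tag{A.2}$$

To see this, cover $\mathcal X$ by finitely many balls of radius $\delta/4$. For each, apply (2.1) to a function that is $0$ on the ball and $K+1$ outside the concentric ball of radius $\delta/2$. Markov's inequality bounds the probability by $e^{(-K-1+O(\tau))/\beta}$, and $\tau\to0$.

Extend $f$ from a neighborhood of $\overline O$ to a $C^1$ function on $\mathcal X$. Let $F=\max(f,c_0)$ on $O$ and $F=c_1$ elsewhere. This function is continuous. Put $u=e^{F/\beta}$ and, for $0<\eta<c_1-c_0$,
$$A=O\cap\{f>c_0+\eta\},\qquad C=\overline O\cap\{|f-c_0|\le\eta\}.$$
On $\partial O$ we have $H_G(x,\nabla f)<0$, so $\nabla f\ne0$ there. Thus $O$ coincides with $\{f<c_1\}$ near $\partial O$, and $F\le f$ on a neighborhood of $\overline A$.

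Choose $c>0$ with $H_G(x,\nabla f)\le-2c$ on $D$. By (2.1) and (A.2), for any $K$ and small $\beta$, the quantity $\mathbb E[u(X_{n+1})\mid\mathcal F_n]$ is at most $e^{-K/\beta}$ plus:

- $e^{-c}u(X_n)$, if $X_n\in A$;
- $e^{(c_0+2\eta)/\beta}$, if $X_n\in C$;
- $u(X_n)$, if $X_n\in O\setminus(A\cup C)$, since $F$ is constant on a neighborhood of the closure of this set;
- $u(X_n)$, if $X_n\notin O$, since $u$ is maximal there.

By (A.1),
$$(1-e^{-c})\int_Ae^{f/\beta}\,d\pi_\beta\le e^{(c_0+2\eta)/\beta}\,\pi_\beta(C)+e^{-K/\beta}.$$
Apply (3.1) and let $K\to\infty$ to obtain $\sup_A(f-\Phi)\le c_0+2\eta-\min_C\Phi$. Letting $\eta\to0$ and using the continuity of $\Phi$ completes the proof. ∎

## Appendix B. SMGDA and STPD.

In both cases $H$ does not depend on $y$. If (I) held, then with $\Lambda=\lambda\cdot\mathbf 1>0$ we would have

$$H(\mathbf 1q^\top,\Lambda q)=0\qquad\text{for all }q\in\mathbb R^d. \tag{B.1}$$

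We verify the assumptions and then contradict (B.1).

*Proof of Proposition 5.9(a).* The step is $\xi=-v(J+N)$, so (2.2) applies. Its law has full support, which gives Assumption 2.2. The map $v$ is odd and $|v(\mathbf 1q^\top+N)-q|\le|N|$. This gives Assumption 2.3 for large $r$.

Let $Z\sim\mathcal N(0,s^2I)$ be the mean of the rows $N^i$ of $N$. The set $C=\operatorname{conv}\{Z-N^i\}$ is independent of $Z$. Writing $P_C$ for the projection onto $C$, we have
$$v_q:=v(\mathbf 1q^\top+N)=q+Z-P_C(q+Z).$$
Equation (B.1) says that $\mathbb E\,e^{-\Lambda q\cdot v_q}=1$ for all $q$.

Shifting the Gaussian $Z$ gives $\mathbb E\,v_q=s^{-2}\,\mathbb E[v_0Z^\top]q+O(|q|^2)$. Expand (B.1) to second order at $q=0$ and take the trace:
$$\Lambda s^2\,\mathbb E|v_0|^2=2\,\mathbb E[v_0\cdot Z].$$
The least-norm property gives $v_0\cdot N^i\ge|v_0|^2$ for all $i$, so $v_0\cdot Z\ge|v_0|^2$. The inequality is strict when the rows are close to $e,2e,\dots,ke$ for a unit vector $e$. Hence $\Lambda s^2>2$.

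With some probability $p_0>0$, the set $C$ lies in the unit ball. By independence,
$$\mathbb E\,e^{-\Lambda q\cdot v_q}\ge p_0\exp\Big(\Lambda\big(\tfrac12\Lambda s^2-1\big)|q|^2-\Lambda|q|\Big).$$
This tends to infinity with $|q|$, contradicting (B.1). ∎

*Proof of Proposition 5.9(b).* With $J_n=J_G(x_n)+N_n$, the iteration of [15, Algorithm 5.1 and Eq. (5.9)] is

$$\begin{aligned}
\mu_n&=\gamma\mu_{n-1}+(1-\gamma)J_n, & \Sigma_n&=\gamma\Sigma_{n-1}+(1-\gamma)(J_n-\mu_n)(J_n-\mu_n)^\top,\\
Q_n&=J_nJ_n^\top-\Sigma_n, & \alpha_n&\in\operatorname*{argmin}_{\alpha\in\Delta^{k-1}}\alpha^\top Q_n\alpha,\\
v_n&=J_n^\top\alpha_n, & m_n&=\gamma m_{n-1}+(1-\gamma)v_n,
\end{aligned}$$
$$x_{n+1}=x_n-\varepsilon v_n+\sqrt{2\varepsilon\beta}\,\Pi_nZ_n .$$

Here $\Delta^{k-1}$ is the simplex, $\Pi_n$ is the orthogonal projection onto $m_n^\perp$, and the $Z_n$ are independent standard Gaussian vectors. All auxiliary variables stay bounded.

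Define the *frozen* recursion by replacing $J_G(x_n)$ with a fixed matrix $J$ and running from time $-\infty$. It is stationary and ergodic. For this recursion, put $b(J)=\mathbb E\,v_0$ and $a(J)=\mathbb E\,\Pi_0$.

*Step 1: the frozen weights are almost surely unique.* Let $w=k+1$ and condition on the past before time $1$. The matrices $R_t=J_t-\mu_t$, for $1\le t\le w$, are an invertible affine function of $N_1,\dots,N_w$. They therefore have a joint density.

The matrix $Q_w$ is a quadratic polynomial in them. Its leading part is $\sum_{s,t}M_{st}R_sR_t^\top$, where $M$ is a symmetric rank-one matrix minus a positive diagonal matrix. So $\operatorname{rank}M\ge k$. If only the first column of each $R_t$ is nonzero, the leading part is $R\mapsto RMR^\top$ with $R\in\mathbb R^{k\times w}$. Its differential maps onto the symmetric matrices whenever $RM$ has rank $k$.

Thus some maximal minor of the differential of $Q_w$ is a nonzero polynomial. The map is a submersion almost everywhere, so $Q_w$ has a density.

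The concave function $Q\mapsto\min_\alpha\alpha^\top Q\alpha$ is differentiable almost everywhere. Where it is, its gradient equals $\alpha\alpha^\top$ for every minimizer $\alpha$. This determines $\alpha=\alpha\alpha^\top\mathbf 1$.

*Step 2: $a(J)$ is positive definite.* Given the past, $m_0$ can lie on a prescribed line only if $v_0$ lies on a corresponding fixed line. The vector $v_0$ belongs to the affine hull of $k<d$ points that have a joint density, and this hull almost surely misses any fixed line. So $m_0\neq0$ almost surely, and $p\cdot a(J)p=\mathbb E|\Pi_0p|^2>0$ for $p\ne0$.

*Step 3: averaging.* The minimizer $\alpha$ is continuous in $Q$ wherever it is unique. The projection is continuous in $m\ne0$, and the smoothing forgets its past geometrically. Steps 1 and 2 therefore give the following statement. For each $J$ and $\eta>0$ there are $\delta>0$ and $n_0$ such that, outside an event of probability $\eta$, any run with the same noise whose last $n_0$ true Jacobians lie within $\delta$ of $J$ has $(v_n,\Pi_n)$ within $\eta$ of the frozen values. This is uniform over bounded initial values of the auxiliary variables. In particular, $a$ and $b$ are continuous.

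Over a block of $\lceil\beta/\varepsilon\rceil$ iterations, the displacement divided by $\beta$ is
$$\xi=-\frac\varepsilon\beta\sum v_n+\sqrt{\frac{2\varepsilon}\beta}\,\sum\Pi_nZ_n .$$
It has uniformly bounded exponential moments of each order. During the block, $x_n$ moves by $o(1)$ in probability.

Suppose the starting points converge to $x$, and freeze at $J=J_G(x)$. Replacing $(v_n,\Pi_n)$ by the frozen values changes $\xi$ by $o(1)$ in $L^2$. Given the oracle noise, the frozen sum is Gaussian. The block length tends to infinity, so the ergodic theorem shows that $\xi$ converges in law to $\mathcal N(-b(J),2a(J))$. By compactness, the convergence is uniform in the initial state.

Thus (2.1) holds with $H(J,p)=p\cdot a(J)p-b(J)\cdot p$, and Assumption 2.2 follows from Step 2.

*Step 4: conclusion.* At $J=0$, reversing the sign of the noise preserves $Q_0$ and reverses $v_0$. So $b(0)=0$.

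At $J=\mathbf 1q^\top$, both $v_0-q$ and $m_0-q$ are bounded uniformly in $q$. Hence $b\cdot q=|q|^2+O(|q|)$, which gives Assumption 2.3. Also $\Pi_0q=\Pi_0(q-m_0)$ is bounded, so $q\cdot aq=O(1)$. Therefore
$$H(\mathbf 1q^\top,\Lambda q)=-\Lambda|q|^2+O(|q|)\qquad\text{as }|q|\to\infty,$$
which contradicts (B.1). ∎
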